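\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{Convex Optimization with Many Constraints:\\ $\widetilde\Theta(\sqrt d)$ Checks per Constraint Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a convex program in $d$ variables has a very large number $m$ of constraints, checking them dominates the cost of solving it. The known high-accuracy methods for general convex constraints may check each one on the order of $d$ times. We present Screened Annealing, which keeps a small set of active constraints and occasionally tests the others at a few random points. It finds a feasible $\eps$-optimal point in polynomial time with $\widetilde\cO(m\sqrt d\log(1/\eps))+\poly(d,\log(1/\eps))$ membership checks. We also prove that $\widetilde\Omega(m\sqrt d)$ checks are necessary at accuracy $d^{-3/4}$, even for randomized algorithms that receive subgradients. Together with known low-accuracy methods, these bounds determine the oracle complexity of minimizing the maximum of $m$ convex Lipschitz losses. For large polynomial $m$ and inverse-polynomial $\eps$, it is $\widetilde\Theta(m\min\{\eps^{-2/3},\sqrt d\})$.
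\end{abstract}

\section{Introduction}

Many learning problems are convex programs with far more constraints than parameters. Monotonicity requirements on a model can produce enormous numbers of inequalities \citep{cotter}. Minimizing the worst loss over a data set, as in hard-margin classification and robust learning, produces one constraint per example \citep{wexler}. In such problems, a single feasibility test requires a pass over all $m$ constraints.

We ask how many times each constraint has to be checked. Cutting-plane methods in dimension $d$ test $\widetilde\cO(d\log(1/\eps))$ points \citep{vaidya,lsw}, and therefore make $\widetilde\cO(md\log(1/\eps))$ checks.

Earlier improvements are of two kinds. Stochastic first-order methods sample a few constraints per step, which removes the dimension at the price of a polynomial dependence on $1/\eps$ \citep{wang,cotter}. For the maximum of $m$ Lipschitz losses, this line reached $\widetilde\cO(m\eps^{-2/3}+\eps^{-2})$ queries \citep{carmon,asi}. \citet{carmon} proved the first term optimal in dimension $\widetilde\Omega(\eps^{-2})$, which amounts to a lower bound of $\widetilde\Omega(md^{1/3})$ in dimension $d$. Active-set methods instead solve small subproblems and collect the violated constraints. The algorithm of \citet{clarkson} does this with $\cO(md)$ checks when $m$ is large. At high accuracy, the number of checks per constraint was thus known only to lie between $d^{1/3}$ and $d$. To our knowledge, no bound of the form $d^{1-\Omega(1)}\mathrm{polylog}(1/\eps)$ was available for general convex constraints.

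We show that the answer is $\sqrt d$. This rate is familiar as the iteration count of interior-point methods with the universal or entropic barrier \citep{nn,be} and of simulated annealing \citep{kv,ah}. In those methods, however, one iteration tests polynomially many points against every constraint. \citet{ls} obtain $\widetilde\cO(\sqrt d)$ inexpensive iterations when the constraints are explicit linear inequalities.

Our algorithm, Screened Annealing, builds the entropic barrier from a \emph{fixed random sample} of the constraints. All other constraints restrict the iterate but contribute nothing to the barrier. Each iterate is then the mean of a log-concave distribution that can be sampled without consulting those other constraints. A constraint that holds on most of a few samples remains satisfied until the distribution has moved a constant distance in total variation, and can be ignored until then. The constraints that fail this test are few, and they stay active for the rest of the run.

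The whole path of distributions has total-variation length
\[
\cO\big(\sqrt d\,\log(d/\eps)\big)
\]
for a well-scaled problem, and this length bounds the number of passes. For the lower bound, we hide the links of a chain at random indices, as \citet{carmon} do. Every index also carries a common wall function, an idea due to \citet{bubeck} in parallel optimization. In our setting the wall can be queried adaptively at any index, so the proof must show that these queries reveal nothing about the undiscovered links.

The paper makes three contributions.
\begin{itemize}
\item An algorithm that solves general convex programs to high accuracy with $\widetilde\cO(\sqrt d\log(1/\eps))$ membership checks per constraint, plus a cost independent of $m$.
\item A lower bound that matches this dependence on $m$ and $d$. It also shows that order $md$ is optimal, up to a logarithm, at exponentially small error.
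\item Consequences for stochastic optimization, where the number of checks becomes polylogarithmic in the sample size, and for optimization over a stream of constraints.
\end{itemize}

\section{Problem Formulation and Algorithm}

\subsection{Problem Setting}\label{sec:setting}

Let $\B$ be the Euclidean unit ball of $\R^d$. In the \emph{constrained problem}, we are given a compact convex domain $X\subseteq\B$ and a convex function $f:\R^d\to\R$ that is $1$-Lipschitz on $\B$. Evaluations of $f$ and membership tests for $X$ are not counted as checks. The constraints $K_1,\dots,K_m$ are unknown closed convex sets. For $A\subseteq[m]$, write
\[
K_A=X\cap\bigcap_{i\in A}K_i,\qquad K=K_{[m]}.
\]
We assume $r\B\subseteq K$ for a known $r\in(0,1]$. A \emph{check} takes $(i,x)$ and reports whether $x\in K_i$. For $\eps\in(0,1]$, the goal is a point $\hat x\in K$ with $f(\hat x)\le\min_Kf+\eps$. Throughout, $\ell=\log(3d/(r\eps))$.

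In the \emph{max-loss problem}, $g_1,\dots,g_m:\R^d\to\R$ are convex and $1$-Lipschitz. The goal is an $\eps$-minimizer of $G=\max_ig_i$ over $\B$. A \emph{value query} $(i,x)$ returns $g_i(x)$, and a \emph{first-order query} also returns a subgradient.

The max-loss problem can be written as
\begin{equation}\label{eq:epigraph}
\min\big\{y:\ (x,y)\in\B\times[-2,1],\quad g_i(x)\le G(0)+1+y\ \text{ for all } i\big\}.
\end{equation}
The feasible set contains the ball of radius $1/2$, and the domain lies in the ball of radius $3$. After division by $3$, this is a constrained problem in dimension $d+1$ with $r=1/6$ and accuracy $\eps/3$. One value query implements one check.

\subsection{Tilted Distributions and Dual Objectives}

Fix $R\subseteq[m]$ and let $W=K_R$. For $\theta\in\R^d$, define
\[
\Lambda(\theta)=\log\int_We^{\ip\theta x}\,dx,\qquad
p_\theta(x)=e^{\ip\theta x-\Lambda(\theta)}\mathbf 1\{x\in W\},\qquad
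\mu(\theta)=\nabla\Lambda(\theta).
\]
The distribution $p_\theta$ is log-concave with mean $\mu(\theta)$, and
\begin{equation}\label{eq:kl}
\KL(p_\theta\,\|\,p_{\theta'})=\Lambda(\theta')-\Lambda(\theta)-\ip{\theta'-\theta}{\mu(\theta)}.
\end{equation}

Set
\[
\tau=\frac1{36},\qquad \alpha=\frac{\tau^2}{d},\qquad \xi=\frac{\eps^3r^2}{512},\qquad \beta_j=(1+\alpha)^j-1,
\]
and let $J$ be the least integer with $\beta_J\ge d/\xi$. Then $\alpha J=\cO(\ell)$. The regularized objective $\tilde f(x)=\frac12f(x)+\frac\eps8\|x\|^2$ is $1$-Lipschitz on $\B$. We move from the origin to its minimizer through the functions
\[
h_j(x)=\begin{cases}\beta_{|j|}\|x\|,&-J\le j\le0,\\ \beta_j\tilde f(x),&0\le j\le J.\end{cases}
\]
For an active set $A\supseteq R$, the dual objective at step $j$ is
\begin{equation}\label{eq:dual}
\Psi_j^A(\theta)=\min_{x\in K_A}\big\{h_j(x)+\ip\theta x\big\}-\Lambda(\theta).
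\end{equation}
This is the Fenchel dual of minimizing, over $K_A$, the sum of $h_j$ and the entropic barrier of $W$. Central paths with an additional nonsmooth term were studied by \citet{tran}.

\subsection{Screened Annealing}

Algorithm~\ref{alg:main} uses $s=\lceil2\tau^{-2}\log(600m(2J+1))\rceil$ test points per step. Its sample-size parameter $N=\poly(d,\ell,\log 2m)$ is specified in Eq.~\eqref{eq:N}.

\begin{algorithm}[ht]
\caption{Screened Annealing}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $n$ uniformly from $\{0,\dots,N-1\}$, and $i_1,\dots,i_n$ independently and uniformly from $[m]$
\State $R\gets\{i_1,\dots,i_n\}$,\quad $W\gets K_R$,\quad $A\gets R$
\For{$j=-J,\dots,J$}
\State Compute $\hat\theta_j$ with $\Psi_j^A(\hat\theta_j)\ge\max\Psi_j^A-2\tau^2$\label{line:dual}
\State Draw $Z_1,\dots,Z_s$ from $p_{\hat\theta_j}$
\If{$j>-J$}
\State Draw $Z'_1,\dots,Z'_s$ from $p_{\bar\theta}$, and project both samples by $x\mapsto\ip{\hat\theta_j-\bar\theta}{x}$
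\State $\hat\Delta\gets$ largest absolute difference between the two empirical distribution functions
\EndIf
\If{$j=-J$ or $\hat\Delta\ge5\tau$}
\State Add to $A$ every $i\notin A$ for which at least $3\tau s$ of $Z_1,\dots,Z_s$ lie outside $K_i$\label{line:scan}
\State $\bar\theta\gets\hat\theta_j$
\EndIf
\EndFor
\State Compute $y\in K_A$ with $\tilde f(y)\le\min_{K_A}\tilde f+\xi$, and set $\hat x\gets y/(1+\eps/4)$
\State \Return $\hat x$ if it satisfies all $m$ constraints, and $0$ otherwise
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost.}
We call an execution of Line~\ref{line:scan} a \emph{scan}. A scan costs at most $sm$ checks. Apart from the scans and the final verification, the algorithm consults only constraints in $A$. It does so through standard polynomial-time routines for sampling and optimization with a membership oracle.

\section{Complexity Analysis}

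\subsection{Main Results}

\begin{theorem}[Constrained problem]\label{thm:upper}
Algorithm~\ref{alg:main} always returns a point of $K$. With probability at least $2/3$, this point is $\eps$-optimal and the number of checks is at most
\begin{equation}\label{eq:upper}
\cO\big(m\sqrt d\,\ell\log(2md\ell)\big)+\poly(d,\ell).
\end{equation}
The number of arithmetic operations and of calls to $f$ and $X$ is polynomial in $m$, $d$ and $\ell$.
\end{theorem}

\begin{theorem}[Max-loss problem]\label{thm:maxloss}
The max-loss problem can be solved with probability at least $2/3$ using a number of value queries bounded by Eq.~\eqref{eq:upper} with $\ell=\log(3d/\eps)$.
\end{theorem}

We may stop the algorithm and return $0$ when it reaches the budget in Eq.~\eqref{eq:upper}. Since every output is feasible, keeping the best of $k$ independent runs lowers the failure probability to $3^{-k}$.

\subsection{Proof Sketch}

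Let $\theta_j$ maximize the dual objective with all $m$ constraints active, and write $P_j=p_{\theta_j}$ and $x_j=\mu(\theta_j)$. We show that this ideal path is short, that the algorithm follows it, and that few constraints become active. Appendix~\ref{app:upper} contains the full proofs.

\paragraph{Length of the path.}
The point $x_j$ minimizes $h_j+\ip{\theta_j}{\cdot}$ over $K$. For $j\ge0$, adding the optimality inequalities of consecutive steps and applying Pinsker's inequality gives
\[
4\TV(P_j,P_{j+1})^2\le\ip{\theta_{j+1}-\theta_j}{x_{j+1}-x_j}\le(\beta_{j+1}-\beta_j)\big(\tilde f(x_j)-\tilde f(x_{j+1})\big).
\]
The suboptimality of $x_j$ is at most $d/\beta_j$. By Cauchy--Schwarz, the path therefore has length $\cO(\sqrt d)$ for each doubling of $1+\beta_j$. The argument uses nothing about $K$ beyond convexity.

\paragraph{Inactive constraints.}
After a scan, each inactive constraint is violated with probability at most $4\tau$ under $p_{\bar\theta}$. The next scan occurs before this probability can exceed $1/3$ under the current distribution. A convex set with log-concave measure above $1-1/e$ contains the mean. Hence the mean is feasible, and omitting the inactive constraints does not change the path.

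\paragraph{Size of the active set.}
Adding a constraint $i$ to $R$ raises the optimal dual value by at least $P_j(K_i^c)$. This value can rise by only $\cO(d\ell)$ in total. For a random $R$, an average constraint is therefore violated with probability $\cO(d\ell/N)$. A polynomial choice of $N$ makes all work on the active set cost at most $m+\poly(d,\ell,\log 2m)$ checks.

\section{Tradeoff Between Accuracy and Constraint Checks}

Theorems~\ref{thm:upper} and~\ref{thm:maxloss} use only membership checks or values. We now show that their leading term cannot be improved by a power of $d$, even with subgradients and unlimited computation.

\subsection{Unavoidable Checks}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L$ be an integer with $1\le L\le d/(32\log(4md))$, and let
\begin{equation}\label{eq:epsL}
\eps\le\frac1{8L^{3/2}}\exp\Big(-\frac{32L^2\log(4md)}{d}\Big).
\end{equation}
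For every randomized algorithm that makes at most $mL/16$ first-order queries, there is a max-loss instance, with a fixed choice of subgradients, on which it finds an $\eps$-minimizer with probability less than $1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its instances contain $L$ linear functions that must be discovered in order, and each discovery requires a fresh search through the $m$ indices. All these instances have the same value $G(0)$. By Eq.~\eqref{eq:epigraph}, the bound therefore also holds for the constrained problem in dimension $d+1$, with a linear objective, $r=1/6$ and accuracy $\eps/3$. This remains true if a failed check returns a separating hyperplane.

\subsection{Roles of Dimension and Accuracy}

\begin{corollary}[Oracle complexity of the max-loss problem]\label{cor:tight}
There is a constant $c_0$ such that the following holds for every fixed $c_1>c_0$ and all large $d$. If $d^{c_0}\le m\le d^{c_1}$ and $d^{-c_1}\le\eps\le1/22$, then the randomized first-order query complexity of the max-loss problem is
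\[
m\cdot\min\big\{\eps^{-2/3},\ \sqrt d\big\}
\]
up to factors polylogarithmic in $d$.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with
\[
L=\Big\lfloor\min\Big\{(8e\eps)^{-2/3},\ \sqrt{d/(32\log(4md))}\Big\}\Big\rfloor\ge1.
\]
If $\eps\le d^{-3/4}$, the upper bound is Theorem~\ref{thm:maxloss}, whose additive term is at most $m$ for large $c_0$. Otherwise, use the method of \citet{asi}, which solves the max-loss problem with constant probability using $\widetilde\cO(m\eps^{-2/3}+\eps^{-2})$ first-order queries. In this range $\eps^{-2}\le d^{3/2}\le m$.
\end{proof}

Dimension-free methods are thus optimal down to $\eps\approx d^{-3/4}$. Any further polynomial gain in accuracy costs only logarithmic factors.

Some dependence on $\log(1/\eps)$ is necessary. When $d\ge32\log(4md)$, taking $L=\lfloor d/(32\log(4md))\rfloor$ shows that accuracy $e^{-d}$ requires $\Omega(md/\log(4md))$ queries. Up to the logarithm, this matches the $\cO(md)$ checks of Clarkson's exact algorithm.

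\section{Applications}

\subsection{Heavily Constrained Stochastic Optimization}

Let $F(x)=\E_\omega f(x;\omega)$, where each loss is convex and $1$-Lipschitz. We receive $T\ge2$ independent sample losses, each of which can be evaluated anywhere. The minimizer $x_T$ over $K$ of
\[
\hat F(x)=\frac1T\sum_{t=1}^Tf(x;\omega_t)+\frac{\|x\|^2}{\sqrt T}
\]
satisfies $\E F(x_T)\le\min_KF+3/\sqrt T$, by the stability bound for regularized empirical risk minimization \citep{ssss}.

Apply Theorem~\ref{thm:upper} to $\hat F/3$ with $\eps=T^{-3/2}/3$, and keep the best of $\lceil\log_3T\rceil$ runs. By strong convexity, the result is within $T^{-1/2}$ of $x_T$ with probability at least $1-1/T$. It is always feasible, and its expected excess risk is at most $6/\sqrt T$. The number of checks is
\[
m\sqrt d\;\mathrm{polylog}(mdT/r)+\poly(d,\log(T/r)).
\]
At the same risk, the dimension-free bound of \citet{cotter} has a term of order $mT^{3/4}$.

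\subsection{Streams of Constraints}

Each scan can be carried out in one pass over a stream of constraints. The choice of $N$ affects neither correctness nor the bound on the number of scans. With $N=\lceil\sqrt m\rceil$, Eq.~\eqref{eq:active} shows that, with probability at least $2/3$, the algorithm succeeds in $\cO(\sqrt d\,\ell)$ passes while storing $\cO(\sqrt m\,d^2\ell^2)$ constraints. With memory $\sqrt m\poly(d,\log m)$, the Clarkson-type algorithm of \citet{assadi} uses $\cO(d)$ passes and returns an exact solution.

\section{Limitations}

The additive polynomial in Theorem~\ref{thm:upper} comes from general-purpose sampling and optimization routines and has a large degree. Our bounds match only when $m$ dominates it, and we make no claim of practical speed. When $\log(1/\eps)$ is a power of $d$, the lower bound grows as $\sqrt{\log(1/\eps)}$ while Theorem~\ref{thm:upper} grows as $\log(1/\eps)$. We do not close this gap.

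\clearpage
\appendix

\noindent\textbf{Appendix Contents.}
\begin{itemize}
\item Appendix~\ref{app:upper}: Proofs of the Upper Bounds
\item Appendix~\ref{app:lower}: Proof of the Lower Bound
\end{itemize}

\section{Proofs of the Upper Bounds}\label{app:upper}

We use four known results. In the last two, $C$ is a convex body with $r\B\subseteq C\subseteq\B$, given by a membership oracle, and the bounds cover both oracle calls and arithmetic operations.
\begin{itemize}
\item[(F1)] Under a log-concave distribution, every closed halfspace containing the mean has probability at least $1/e$ \citep[Gr\"unbaum's inequality; see][]{lv07}. By separation, a closed convex set of probability greater than $1-1/e$ contains the mean.
\item[(F2)] A log-concave density on $\R$ with variance $1$ is bounded by $1$ \citep{lv07}.
\item[(F3)] One can sample within total variation $\delta$ of the density proportional to $e^{\ip\theta x}$ on $C$ at cost polynomial in $d$, $1/\delta$ and $\log((2+\|\theta\|)/r)$ \citep{kv,lv06}.
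\item[(F4)] If $h$ is convex and $M$-Lipschitz on $\B$, one can find $y\in C$ with $h(y)\le\min_Ch+\eta$ at cost polynomial in $d$ and $\log((2+M)/(r\eta))$, for $\eta\le1$ \citep[Theorem~4.3.13]{gls}. The nearly feasible point given by that theorem is made feasible by shrinking it toward the origin.
\end{itemize}

The first lemma describes the maximizer of the dual objective. Part (c) is the standard gap bound for exponential distributions on a convex body \citep{kv}, applied to our composite problem.

\begin{lemma}[Dual optimality]\label{lem:dual}
Let $A\supseteq R$. The function $\Psi_j^A$ has a unique maximizer $\theta_j^A$, and
\[
\|\theta_j^A\|\le\rho:=\frac2r\Big(\beta_J+d\log\frac2r\Big).
\]
Write $P_j^A=p_{\theta_j^A}$ and $x_j^A=\mu(\theta_j^A)$.
\begin{itemize}
\item[(a)] We have $\theta=\theta_j^A$ if and only if $\mu(\theta)$ is a minimizer of $h_j+\ip\theta\cdot$ over $K_A$. In particular, if $x_j^A\in K$, then $\theta_j^{A'}=\theta_j^A$ for every $A'\supseteq A$.
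\item[(b)] For every $\theta$, $\KL(P_j^A\,\|\,p_\theta)\le\Psi_j^A(\theta_j^A)-\Psi_j^A(\theta)$.
\item[(c)] $h_j(x_j^A)\le\min_{K_A}h_j+d$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $h_j$ is $\beta_J$-Lipschitz on $\B$,
\[
\Psi_j^A(0)\ge h_j(0)-\beta_J-\log\vol\B.
\]
For $\theta\ne0$, the body $W$ contains the ball of radius $r/2$ centered at $r\theta/(2\|\theta\|)$. Jensen's inequality on this ball, together with the choice $x=0$ in Eq.~\eqref{eq:dual}, gives
\[
\Psi_j^A(\theta)\le h_j(0)-\frac r2\|\theta\|+d\log\frac2r-\log\vol\B.
\]
Hence a maximizer exists and has norm at most $\rho$. It is unique because the first term of Eq.~\eqref{eq:dual} is concave and $\Lambda$ is strictly convex.

(a) The superdifferential of that first term at $\theta$ is the set of minimizers of $h_j+\ip\theta\cdot$ over $K_A$. Since $\nabla\Lambda=\mu$, the stated condition is the first-order optimality condition. A minimizer over $K_A$ that lies in $K$ is also a minimizer over $K_{A'}$, which gives the second claim.

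(b) Substituting $x=x_j^A$ in Eq.~\eqref{eq:dual} and using (a) gives
\[
\Psi_j^A(\theta)\le\Psi_j^A(\theta_j^A)+\ip{\theta-\theta_j^A}{x_j^A}-\Lambda(\theta)+\Lambda(\theta_j^A).
\]
Now apply Eq.~\eqref{eq:kl}.

(c) Let $y\in W$ and $t\in(0,1]$. Integrating $e^{\ip\theta x}$ over $y+t(W-y)\subseteq W$ gives
\[
d\log t+(1-t)\ip\theta y+\Lambda(t\theta)\le\Lambda(\theta).
\]
Equality holds at $t=1$, so the left side has a nonnegative derivative there. That is, $\ip{\theta}{y-\mu(\theta)}\le d$. For $y\in K_A\subseteq W$, part (a) then yields $h_j(x_j^A)-h_j(y)\le\ip{\theta_j^A}{y-x_j^A}\le d$.
\end{proof}

Next we bound how far these distributions move, both in one step and in total.

\begin{lemma}[Length of the path]\label{lem:length}
For every $A\supseteq R$ and $-J\le j<J$, we have $\TV(P_j^A,P_{j+1}^A)\le\tau$. Moreover,
\[
\sum_{j=-J}^{J-1}\TV(P_j^A,P_{j+1}^A)\le2\sqrt d\,(1+\alpha J).
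\]
\end{lemma}

\begin{proof}
We omit the superscript $A$ and first treat $j\ge0$. Put $u_j=1+\beta_j=(1+\alpha)^j$ and $e_j=\tilde f(x_j)-\min_{K_A}\tilde f$. Then $0\le e_j\le2$, and Lemma~\ref{lem:dual}(c) gives $\beta_je_j\le d$. Thus $u_je_j\le3d$.

By Lemma~\ref{lem:dual}(a),
\begin{align*}
\beta_j\tilde f(x_j)+\ip{\theta_j}{x_j}&\le\beta_j\tilde f(x_{j+1})+\ip{\theta_j}{x_{j+1}},\\
\beta_{j+1}\tilde f(x_{j+1})+\ip{\theta_{j+1}}{x_{j+1}}&\le\beta_{j+1}\tilde f(x_j)+\ip{\theta_{j+1}}{x_j}.
\end{align*}
Adding these inequalities gives $\ip{\theta_{j+1}-\theta_j}{x_{j+1}-x_j}\le\alpha u_j(e_j-e_{j+1})$. By Eq.~\eqref{eq:kl}, the left side equals $\KL(P_j\|P_{j+1})+\KL(P_{j+1}\|P_j)$. Pinsker's inequality therefore implies
\begin{equation}\label{eq:step}
4\TV(P_j,P_{j+1})^2\le\alpha u_j(e_j-e_{j+1})\le3\alpha d=3\tau^2.
\end{equation}
This proves the one-step bound.

Since $u_j-u_{j-1}\le\alpha u_j$, summation by parts gives
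\[
\sum_{j=0}^{J-1}u_j(e_j-e_{j+1})\le e_0+\sum_{j=1}^{J-1}(u_j-u_{j-1})e_j\le3d(1+\alpha J).
\]
By Eq.~\eqref{eq:step} and Cauchy--Schwarz,
\[
\sum_{j=0}^{J-1}\TV(P_j,P_{j+1})\le\frac12\sqrt{3d\,\alpha J(1+\alpha J)}\le\sqrt d\,(1+\alpha J).
\]
The same argument applies to $P_0,P_{-1},\dots,P_{-J}$, with $\|\cdot\|$ in place of $\tilde f$.
\end{proof}

From now on, $P_j=P_j^{[m]}$ denotes the ideal path. It depends on the algorithm's randomness only through $R$. The next lemma plays the role of the sampling lemma of \citet{clarkson}.

\begin{lemma}[Expected violation along the ideal path]\label{lem:few}
Let $D=1+d\log((1+\beta_J)/r)$. For every $j$,
\[
\E\sum_{i=1}^mP_j(K_i^c)\le\frac{mD}{N}.
\]
\end{lemma}

\begin{proof}
Draw $i_1,\dots,i_N$ in advance. For $0\le k\le N$, let $\Lambda_k$, $\theta^{(k)}$, $P^{(k)}$ and $\Phi_k$ denote $\Lambda$, $\theta_j^{[m]}$, $P_j$ and $\max\Psi_j^{[m]}$ when $R=\{i_1,\dots,i_k\}$. The first term of $\Psi_j^{[m]}$ does not depend on $R$. Evaluating the $(k+1)$st objective at $\theta^{(k)}$ therefore gives
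\begin{equation}\label{eq:increment}
\Phi_{k+1}-\Phi_k\ge\Lambda_k(\theta^{(k)})-\Lambda_{k+1}(\theta^{(k)})=-\log P^{(k)}(K_{i_{k+1}})\ge P^{(k)}(K_{i_{k+1}}^c).
\end{equation}

Taking $\theta=0$ shows that $\Phi_0\ge\min_Kh_j-\log\vol\B$. For an upper bound, let $x^\circ$ minimize $h_j$ over $K$, and put $t=1/(1+\beta_J)$ and $z=(1-t)x^\circ$. Then $z+tr\B\subseteq K$ and $h_j(z)\le\min_Kh_j+1$. Jensen's inequality on this ball gives $\Lambda_N(\theta)\ge\ip\theta z+\log\vol(tr\B)$ for all $\theta$. Substituting $x=z$ in Eq.~\eqref{eq:dual}, we obtain
\[
\Phi_N\le\min_Kh_j+1-\log\vol(tr\B)\le\Phi_0+D.
\]
The index $i_{k+1}$ is uniform and independent of $P^{(k)}$. Summing Eq.~\eqref{eq:increment} and taking expectations yields
\[
\sum_{k=0}^{N-1}\E\,\frac1m\sum_{i=1}^mP^{(k)}(K_i^c)\le D.
\]
The claim follows because $n$ is uniform on $\{0,\dots,N-1\}$.
\end{proof}

We now implement Line~\ref{line:dual}. The proof uses the ellipsoid method with an accuracy certificate in the sense of \citet{nor}.

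\begin{lemma}[Solving the dual]\label{lem:solve}
For every $A\supseteq R$, every $j$ and every $\delta\in(0,1)$, one can compute a vector $\hat\theta$ with $\|\hat\theta\|\le\rho+1$ that satisfies $\Psi_j^A(\hat\theta)\ge\max\Psi_j^A-2\tau^2$ with probability at least $1-\delta$. This takes $\poly(d,\ell,1/\delta)$ operations and membership tests for $W$ and $K_A$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_j^A$ and $\eta=\tau^2/2\le1/1000$.

\emph{Approximate supergradients.} Fix $\theta$ with $\|\theta\|\le\rho+1$. Let $Z\sim p_\theta$ have mean $\mu$ and covariance $\Sigma$. For $u\ne0$, put $Y=\ip u{Z-\mu}$ and $\sigma^2=u^\top\Sigma u$. The variable $Y$ is log-concave, so (F1) and (F2) give $\Pr(Y\ge\sigma/10)\ge1/e-1/10\ge1/4$. Hence
\[
\E e^Y=1+\E[e^Y-1-Y]\ge1+\sigma^2/800.
\]
For $\sigma\le1$, this implies $\log\E e^Y\ge\sigma^2/1000$. For $\sigma\ge1$, apply that bound to $Y/\sigma$ and use the convexity of $t\mapsto\log\E e^{tY}$ to obtain $\log\E e^Y\ge\sigma/1000$.

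Let $\hat\mu$ be the average of $q$ independent samples from $p_\theta$, and let $\zeta=\|\Sigma^{-1/2}(\hat\mu-\mu)\|$. Since $\E\zeta^2=d/q$, we have $\zeta\le\eta$ with probability at least $1-d/(q\eta^2)$. On that event, for every $u$,
\begin{equation}\label{eq:subgrad}
\Lambda(\theta+u)-\Lambda(\theta)-\ip u{\hat\mu}\ge\frac{\min\{\sigma,\sigma^2\}}{1000}-\sigma\eta\ge-\eta.
\end{equation}
Use (F4) to find an $\eta$-minimizer $y\in K_A$ of $h_j+\ip\theta\cdot$, and set $g=y-\hat\mu$. Then $\|g\|\le2$. Substituting $x=y$ in Eq.~\eqref{eq:dual} and using Eq.~\eqref{eq:subgrad} gives
\begin{equation}\label{eq:supergrad}
\Psi(\theta')\le\Psi(\theta)+\ip g{\theta'-\theta}+2\eta\qquad\text{for all }\theta'.
\end{equation}

\emph{Ellipsoid method.} Start from the ball $(\rho+1)\B$. When the current center lies outside this ball, make a cut that keeps the ball. Otherwise call the center $\vartheta_t$, compute $g_t$ as above, and keep the halfspace $\{\theta:\ip{g_t}{\theta-\vartheta_t}\ge0\}$. Stop when $g_t=0$ or when the volume falls below that of a ball of radius $\eta/2$. This takes $\cO(d^2\log(\rho/\eta))$ steps.

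At termination, every $\theta\in\rho\B$ satisfies $\min_t\ip{g_t}{\theta-\vartheta_t}\le\eta$. Otherwise no $g_t$ would be zero, and the ball of radius $\eta/2$ around $\theta$ would have survived every cut. By the minimax theorem, some probability vector $\lambda$ satisfies
\[
\max_{\theta\in\rho\B}\sum_t\lambda_t\ip{g_t}{\theta-\vartheta_t}=\rho\Big\|\sum_t\lambda_tg_t\Big\|-\sum_t\lambda_t\ip{g_t}{\vartheta_t}\le\eta.
\]
This is an explicit convex function of $\lambda$, so a vector achieving $2\eta$ can be found in polynomial time without checks. Return $\hat\theta=\sum_t\lambda_t\vartheta_t$. Averaging Eq.~\eqref{eq:supergrad} at $\theta'=\theta_j^A$ and using concavity gives $\Psi(\theta_j^A)\le\Psi(\hat\theta)+4\eta=\Psi(\hat\theta)+2\tau^2$.

Finally, $\log\rho=\cO(\ell)$. A polynomial $q$ makes $\zeta\le\eta$ hold at every step with probability at least $1-\delta/2$. By (F3), at polynomial cost, all samples can be coupled to exact ones with total failure probability at most $\delta/2$.
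\end{proof}

Write $\hat P_j=p_{\hat\theta_j}$. Let $\mathcal E$ be the event that the following hold at every step $j$.
\begin{itemize}
\item[(E1)] Line~\ref{line:dual} succeeds.
\item[(E2)] For every $i\in[m]$, the fraction of $Z_1,\dots,Z_s$ outside $K_i$ is within $\tau$ of $\hat P_j(K_i^c)$.
\item[(E3)] If $j>-J$, then $\hat\Delta$ is within $\tau$ of $\TV(\hat P_j,p_{\bar\theta})$.
\end{itemize}
The likelihood ratio of $\hat P_j$ to $p_{\bar\theta}$ is an increasing function of $\ip{\hat\theta_j-\bar\theta}{x}$. Their total variation distance therefore equals the largest absolute difference between the two distribution functions of this projection. With exact samples, Hoeffding's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality bound the probability that (E2) or (E3) ever fails by
\[
(2J+1)(2m+4)e^{-s\tau^2/2}\le1/100.
\]
We run Lemma~\ref{lem:solve} with $\delta=1/(100(2J+1))$, and draw the test points with total sampling error at most $1/100$. Then $\Pr(\mathcal E)\ge0.97$.

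On this event, the algorithm follows the ideal path.

\begin{lemma}[Screening]\label{lem:screen}
On $\mathcal E$, the following hold.
\begin{itemize}
\item[(a)] If $A$ is the active set at the start or at the end of step $j$, then $x_j^A\in K$ and $P_j^A=P_j$. Also, $\TV(\hat P_j,P_j)\le\tau$.
\item[(b)] There are at most $1+\sqrt d\,(1+\alpha J)/\tau$ scans.
\item[(c)] Every index $i$ added at step $j$ satisfies $P_j(K_i^c)\ge\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) It suffices to show $x_j^A\in K$ for the active set at the start of step $j$. Lemma~\ref{lem:dual}(a) then gives the claims for all larger active sets, including $[m]$. Lemma~\ref{lem:dual}(b), (E1) and Pinsker's inequality give $\TV(\hat P_j,P_j)\le\tau$.

We argue by induction on $j$. For $j=-J$, Lemma~\ref{lem:dual}(c) gives $\|x_j^A\|\le d/\beta_J\le\xi\le r$, so $x_j^A\in K$.

Suppose the claim holds at step $j<J$. Let $A$ and $\bar\theta$ have their values at the end of that step, and take $i\notin A$. This index was not added in the latest scan, so (E2) gives $p_{\bar\theta}(K_i^c)\le4\tau$. Either that scan took place at step $j$, or $\hat\Delta<5\tau$ at step $j$. In both cases $\TV(\hat P_j,p_{\bar\theta})\le6\tau$. Since $P_j^A=P_j$, Lemma~\ref{lem:length} yields
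\begin{align*}
P_{j+1}^A(K_i^c)&\le\TV(P_{j+1}^A,P_j^A)+\TV(P_j,\hat P_j)+\TV(\hat P_j,p_{\bar\theta})+p_{\bar\theta}(K_i^c)\\
&\le\tau+\tau+6\tau+4\tau=\frac13<\frac1e.
\end{align*}
By (F1), $x_{j+1}^A\in K_i$. Lemma~\ref{lem:dual}(a) also gives $x_{j+1}^A\in K_A$, so $x_{j+1}^A\in K$.

(b) Suppose consecutive scans occur at steps $j'<j$. Then (E3) gives $\TV(\hat P_j,\hat P_{j'})\ge4\tau$, and (a) gives $\TV(P_j,P_{j'})\ge2\tau$. Sum over consecutive scans and apply Lemma~\ref{lem:length} with $A=[m]$.

(c) By (E2), an added index has $\hat P_j(K_i^c)\ge2\tau$. Part (a) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The last line of the algorithm guarantees feasibility. We first prove optimality on $\mathcal E$.

Let $A$ be the final active set, and let $x_K$ and $x_A$ minimize $\tilde f$ over $K$ and $K_A$. By Lemmas~\ref{lem:screen}(a) and~\ref{lem:dual}(c),
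\[
\tilde f(x_K)\le\tilde f(x_J^A)\le\tilde f(x_A)+\xi.
\]
Thus $x_K$ and $y$ are both $\xi$-minimizers over $K_A$. Strong convexity gives $\tilde f(x)-\tilde f(x_A)\ge\frac\eps8\|x-x_A\|^2$ on $K_A$, so
\[
\|y-x_K\|\le2\sqrt{8\xi/\eps}=\eps r/4.
\]
With $t=\eps/4$, the point
\[
\hat x=\frac1{1+t}\,x_K+\frac t{1+t}\cdot\frac{y-x_K}t
\]
is a convex combination of $x_K$ and a point of $r\B$. Hence $\hat x\in K$ and $\|\hat x-x_K\|\le2t$. The definition of $\tilde f$ gives $f(x_K)\le\min_Kf+\eps/4$. Therefore $f(\hat x)\le\min_Kf+3\eps/4$.

We now count checks. On $\mathcal E$, Lemma~\ref{lem:screen}(b) shows that the scans and the final verification use
\[
\cO(sm\sqrt d\,\ell)=\cO\big(m\sqrt d\,\ell\log(2md\ell)\big)
\]
checks. By Lemma~\ref{lem:solve}, (F3) and (F4), all other steps together use at most $Q=\poly(d,\ell,\log2m)$ membership tests for $W$ or $K_A$. Each test costs at most $|A|$ checks. The bound $Q$ does not depend on $N$, so we may set
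\begin{equation}\label{eq:N}
N=\big\lceil10\,Q\,(2J+1)D/\tau\big\rceil.
\end{equation}

On $\mathcal E$, Lemma~\ref{lem:screen}(c) gives $|A\setminus R|\le\tau^{-1}\sum_j\sum_iP_j(K_i^c)$. Apply Lemma~\ref{lem:few} and Markov's inequality to this sum. With probability at least $0.87$, the event $\mathcal E$ holds and
\begin{equation}\label{eq:active}
|A|\le N+\frac{10(2J+1)mD}{\tau N}.
\end{equation}
For the choice in Eq.~\eqref{eq:N}, the membership tests then cost at most $QN+m$ checks. Finally, for some constant $c$,
\[
QN=\cO\big((d\ell)^c\log^c2m\big)=\cO\big((d\ell)^{2c}+\log^{2c}2m\big)=\poly(d,\ell)+\cO(m).
\]
This proves Eq.~\eqref{eq:upper}. There are $\cO(d\ell)$ steps, and each takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxloss}]
Compute $G(0)$ with $m$ value queries and apply Theorem~\ref{thm:upper} to the rescaled problem in Eq.~\eqref{eq:epigraph}. Before rescaling, its optimal value is $\min_\B G-G(0)-1\in[-2,-1]$. A feasible $\eps$-optimal pair $(x,y)$ therefore satisfies $G(x)\le G(0)+1+y\le\min_\B G+\eps$.
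\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

The construction uses random orthonormal directions, as in \citet{nem} and \citet{ws}. It combines a chain hidden at random indices \citep{carmon} with a wall \citep{bubeck}. Our wall is the support function of a ball from which hidden caps have been removed.

Set
\[
\gamma=\sqrt{\frac{8\log(4md)}d},\qquad \kappa=4\gamma^2L,\qquad a=\frac1{\sqrt L}.
\]
The assumption on $L$ gives $\kappa\le1$, $\gamma\le1/2$ and $L\le d/2$. Eq.~\eqref{eq:epsL} reads $\eps\le ae^{-\kappa L}/(8L)$.

Let $v_1,\dots,v_L$ be a uniformly random orthonormal system in $\R^d$. Independently, draw $\pi_1,\dots,\pi_L$ independently and uniformly from $[m]$. For $0\le k\le L$, define
\[
U_k=\{u\in\B:\ip u{v_t}\le\gamma\text{ for all }t\le k\},\qquad w_k(x)=\gamma\max_{u\in U_k}\ip ux,
\]
and let $u_k(x)$ be the maximizer of least norm. Let $\Pi_k$ be the projection onto the orthogonal complement of $v_1,\dots,v_k$. All unit vectors of that complement belong to $U_k$, so
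\begin{equation}\label{eq:wall}
w_k(x)\ge\gamma\|\Pi_kx\|.
\end{equation}

The \emph{wall} is $w=w_L$. With $z_0(x)=a$ and $z_t(x)=\ip{v_t}x$, the \emph{links} are
\[
\phi_t(x)=\frac14\big((1+\kappa)z_{t-1}(x)-z_t(x)\big),\qquad t=1,\dots,L.
\]
The losses are
\[
g_i(x)=\max\big(\{w(x)\}\cup\{\phi_t(x):\pi_t=i\}\big).
\]
They are convex and $1$-Lipschitz. Their maximum is $G=\max\{w,\phi_1,\dots,\phi_L\}$, and $G(0)=(1+\kappa)a/4$. If the wall attains the maximum in $g_i(x)$, the oracle returns the subgradient $\gamma u_L(x)$. Otherwise it returns the gradient of the maximizing link of smallest index.

We first show that every good solution is correlated with the last direction.

\begin{lemma}[Near-optimal points]\label{lem:nearopt}
If $G(x)\le\min_\B G+\eps$, then $z_L(x)>w(x)$.
\end{lemma}

\begin{proof}
The point $x^\star=a\sum_tv_t$ has norm $1$. It satisfies $\phi_t(x^\star)=\kappa a/4$ for all $t$, and $w(x^\star)\le\gamma^2La=\kappa a/4$. Hence $G(x)\le\kappa a/4+\eps$. In particular, $w(x)\le a/4+a/8$.

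Put $b_t=a-z_t(x)$, so that $b_0=0$. The inequality $\phi_t(x)\le\kappa a/4+\eps$ is equivalent to $b_t\le(1+\kappa)b_{t-1}+4\eps$. Therefore $b_L\le4\eps Le^{\kappa L}\le a/2$, and $z_L(x)\ge a/2>w(x)$.
\end{proof}

Fix a deterministic algorithm that makes at most $mL/16$ queries. We run it against a \emph{truncated oracle}, which keeps a counter $k$, initially $0$. This oracle answers a query $(i,x)$ by the rule above, with two changes. It uses $w_k$ and $u_k$ in place of $w_L$ and $u_L$, and it omits all links $\phi_t$ with $t\ge k+2$. After answering, it increases $k$ by one if $k<L$ and $\pi_{k+1}=i$.

Call $x$ \emph{typical at level $k$} if, for all $t>k$,
\begin{equation}\label{eq:typical}
|z_t(x)|\le\gamma\|\Pi_kx\|\qquad\text{and}\qquad\ip{u_k(x)}{v_t}\le\gamma.
\end{equation}
Let $\mathcal T$ be the event that, in the truncated run, every query point and the output are typical at the counter's level when they are chosen.

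\begin{lemma}[Truncated and true oracles]\label{lem:truncated}
We have $\Pr(\mathcal T)\ge15/16$. On $\mathcal T$, the algorithm receives the same answers from the two oracles and returns the same output.
\end{lemma}

\begin{proof}
An answer at level $k$ uses $v_{k+1}$ only if it increases the counter, and it never uses later directions. Fix $q$ and $k$. The event that the $q$th point is chosen at level $k$, and the point itself on this event, are therefore determined by $\pi$ and $v_1,\dots,v_k$.

Conditionally on these variables, each $v_t$ with $t>k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For any fixed vector $y$, the spherical cap bound \citep[Lemma~2.2]{ball} gives
\[
\Pr\big(\ip{v_t}y>\gamma\|\Pi_ky\|\big)\le e^{-\gamma^2d/4}=\frac1{16m^2d^2}.
\]
Apply this to $y=x$, $y=-x$ and $y=u_k(x)$. There are at most $mL/16+1$ points, so
\[
\Pr(\mathcal T^c)\le\frac{3L(mL/16+1)}{16m^2d^2}\le\frac1{16}.
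\]

Now let $x$ be typical at level $k$. Then $u_k(x)\in U_L\subseteq U_k$, so $w(x)=w_k(x)$. The maximizers over $U_L$ form a subset of those over $U_k$ and include $u_k(x)$. Hence $u_L(x)=u_k(x)$. For $t\ge k+2$, Eqs.~\eqref{eq:wall} and~\eqref{eq:typical} give
\[
\phi_t(x)\le\tfrac34\gamma\|\Pi_kx\|\le w(x).
\]
Ties are resolved in favor of the wall, so the omitted links affect neither the value nor the subgradient. Induction over the queries completes the proof.
\end{proof}

It remains to show that the counter advances slowly.

\begin{lemma}[Discovery of the links]\label{lem:slow}
In the truncated run, the counter reaches $L$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
Call a level $k<L$ \emph{short} if the run reaches it and leaves it within $m/8$ queries. Condition on all the directions and on $\pi_1,\dots,\pi_k$. Before level $k$, the truncated oracle does not consult $\pi_{k+1}$. At level $k$, the algorithm follows a fixed sequence of queries until it uses the index $\pi_{k+1}$. This index is still uniform, so the level is short with probability at most $1/8$.

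The expected number of short levels is thus at most $L/8$. To complete all $L$ levels within $mL/16$ queries, at least $L/2$ of them must be short. Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:truncated} and~\ref{lem:slow}, with probability at least $11/16$ the event $\mathcal T$ holds and the final counter value $k$ is less than $L$. The output $\hat x$ of the true run is then typical at level $k$, so
\[
z_L(\hat x)\le\gamma\|\Pi_k\hat x\|\le w_k(\hat x)=w(\hat x).
\]
By Lemma~\ref{lem:nearopt}, $\hat x$ is not an $\eps$-minimizer. Every deterministic algorithm therefore succeeds with probability at most $5/16$ on the random instance. Averaging over the coins of a randomized algorithm gives the same bound. Hence there is a fixed instance on which that algorithm succeeds with probability at most $5/16<1/3$.
\end{proof}

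\end{document}
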